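# Curvature and the Exactness of the Simplicial Relaxation in Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relaxing hard cluster assignments to the simplex is exact for Euclidean data: the optima of the relaxation are hard. However, pairwise clustering is also applied to squared geodesic distances, for which the similarity matrix is indefinite and the usual concavity argument fails. This paper determines how exactness depends on curvature. On a complete Riemannian manifold, all non-degenerate local optima are hard for all data if and only if the sectional curvature is non-negative. Global optima tolerate negative curvature up to a sharp threshold. In dimension $n$ and curvature at least $-\kappa$, they are hard for data of squared diameter up to $(24/\pi-o(1))/(n\kappa)$, and hyperbolic space shows that $24/\pi$ is best possible. On symmetric spaces of non-positive curvature we obtain a dimension-free guarantee in terms of Ricci curvature. In particular, the critical diameter for $p\times p$ covariance matrices is of order $p^{-1/2}$.

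**Keywords:** Pairwise Clustering, Simplicial Relaxation, Alexandrov Curvature, Hyperbolic Space, Covariance Matrices.

## 1. Introduction

Many objects that one wishes to cluster are not vectors. Directions lie on spheres, distributions are compared in Wasserstein space (Zhuang et al., 2022), hierarchies are embedded in hyperbolic space (Nickel and Kiela, 2017), and covariance matrices carry a curved metric of their own (Pennec et al., 2006). Pairwise clustering applies to all of them, because it needs only the distances between observations.

Mørup and Hansen (n.d.) proposed to optimize the pairwise objective over soft assignments on the simplex. The attraction is that the optima are hard without any temperature parameter. Their Theorem 7 passes from K-means to general similarities by writing the similarity matrix as a Gram matrix. That step requires a positive semi-definite matrix, which curved data generally do not supply. We therefore ask: *in which geometries are the optima still hard?*

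Our contributions are the following.

i. We show that hardness of local optima characterizes non-negative sectional curvature. For complete geodesic spaces, hardness of optima on all Cartesian powers characterizes non-negative Alexandrov curvature (Theorems 5, 8 and 9).

ii. We show that global optima remain hard under a limited amount of negative curvature, for any number of observations and clusters. We find the asymptotically sharp threshold, and a dimension-free bound for symmetric spaces (Theorems 11 and 12).

## 2. Pairwise clustering approaches

Let $x_1,\dots,x_J$ be points of a metric space $(\mathcal X,d)$, with repetitions allowed, and let $\Delta$ be their diameter. A cluster is a vector $\boldsymbol s\ge0$ with mass $|\boldsymbol s|=\sum_js_j$ and cost
$$V(\boldsymbol s)=\frac1{2|\boldsymbol s|}\sum_{i,j}s_is_j\,d^2(x_i,x_j),\qquad V(\boldsymbol 0)=0 .$$
For a $K\times J$ matrix $\boldsymbol S$ with rows $\boldsymbol s_k$ and column sums one, the binary combinatorial problem (Hofmann and Buhmann, 1997) and its simplicial relaxation are
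$$P_{\rm BC}:\ \min\sum_kV(\boldsymbol s_k),\ \ s_{k,j}\in\{0,1\},\qquad\qquad P_{\rm SR}:\ \min\sum_kV(\boldsymbol s_k),\ \ s_{k,j}\ge0 .$$
In the notation of Mørup and Hansen, this is maximization of $\operatorname{trace}[\boldsymbol{SBS}^\top\boldsymbol D]$ with $b_{i,j}=-d^2(x_i,x_j)/2$. For Euclidean data it is K-means.

The K-means cost is concave in $\boldsymbol S$ (Selim and Ismail, 1984), and its local optima are analyzed by Li et al. (2025). Concavity extends to conditionally negative definite dissimilarities, for which the problem is kernel K-means; see Schmidt et al. (2026) for a recent use. Squared geodesic distance, however, is conditionally negative definite only on flat spaces (Feragen et al., 2015).

For non-Euclidean data it is well known that the implied squared distance from a point to a cluster can be negative (Hathaway and Bezdek, 1994; Hammer and Hasenfuss, 2010). The standard remedy adds a multiple of the identity to $\boldsymbol B$ (Roth et al., 2003). This preserves the ranking of partitions into $K$ non-empty clusters, but it changes the relaxed objective and introduces a data-dependent parameter. Closest to our setting, Zhuang et al. (2022) study $P_{\rm BC}$ in Wasserstein space, discuss the effect of its non-negative curvature, and prove recovery by a semi-definite relaxation under a separation assumption.

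Thus these guarantees need a Euclidean embedding, a modified objective or well separated clusters. We study $P_{\rm SR}$ without any of the three.

## 3. Soft Clustering in curved spaces

**Definition 1** *An observation is* shared *if it has positive weight in two clusters. An assignment is* hard *if no observation is shared. It is* degenerate *if two non-empty clusters are both concentrated at one and the same point of $\mathcal X$.*

Degeneracy can be removed at no cost by merging such clusters.

**Definition 2** *A data set is* locally (globally) exact *if, for every $K$, every non-degenerate local (global) optimum of $P_{\rm SR}$ is hard. It has a* gap *if, for some $K$, the optimal value of $P_{\rm SR}$ is smaller than that of $P_{\rm BC}$. A space is locally (globally) exact if all its data sets are.*

Local exactness implies global exactness, which excludes a gap. We do not require hard local optima to be stable under reassigning a whole observation, since that fails already for Euclidean data (Telgarsky and Vattani, 2010; Li et al., 2025).

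**Definition 3** *Put $\langle y,z\rangle_x=\frac12\big(d^2(x,y)+d^2(x,z)-d^2(y,z)\big)$. The* virtual squared distance *from $x$ to a non-empty cluster is*
$$\rho(x,\boldsymbol s)=|\boldsymbol s|^{-2}\sum_{i,j}s_is_j\langle x_i,x_j\rangle_x .$$

In Euclidean space this is the squared distance to the centroid. Expanding the definition gives, for every $x$,
$$V(\boldsymbol s)=\sum_is_i\,d^2(x,x_i)-|\boldsymbol s|\,\rho(x,\boldsymbol s).\tag1$$
Since $\langle x,\cdot\rangle_x=0$, applying (1) with $x=x_j$ yields
$$V(\boldsymbol s+t\boldsymbol e_j)=V(\boldsymbol s)+\frac{t|\boldsymbol s|}{|\boldsymbol s|+t}\,\rho(x_j,\boldsymbol s).\tag2$$

**Lemma 4** *Let $\boldsymbol s_1,\boldsymbol s_2$ be non-empty clusters of a local optimum, with $s_{1,j}>0$. Then $\rho(x_j,\boldsymbol s_1)\le\rho(x_j,\boldsymbol s_2)$, and in case of equality the common value is at most zero. In particular, if the two clusters share $x_j$, the two values are equal and at most zero.*

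**Proof** Write $\rho_k=\rho(x_j,\boldsymbol s_k)$. By (2), moving weight $t>0$ of $x_j$ from cluster 1 to cluster 2 changes the cost by
$$t(\rho_2-\rho_1)-t^2\big(\rho_1/|\boldsymbol s_1|+\rho_2/|\boldsymbol s_2|\big)+O(t^3),$$
which must be non-negative for small $t$. ■

The condition
$$\rho(x,\boldsymbol s)\ge0\quad\text{for every }x\in\mathcal X\text{ and every non-empty cluster in }\mathcal X\tag3$$
is known in geometry as the Lang–Schroeder–Sturm inequality. A complete geodesic space satisfies it if and only if it has non-negative curvature in the sense of Alexandrov (Lang and Schroeder, 1997; Sturm, 1999). For complete Riemannian manifolds this means non-negative sectional curvature. Examples include spheres, Grassmannians and the 2-Wasserstein space over $\mathbb R^n$.

**Theorem 5** *Every metric space satisfying (3) is locally exact.*

**Proof** Suppose clusters 1 and 2 of a local optimum share $x$. Lemma 4 and (3) give $\rho(x,\boldsymbol s_1)=\rho(x,\boldsymbol s_2)=0$. Hence both clusters minimize the form $\sum s_is_j\langle x_i,x_j\rangle_x$ over the non-negative orthant.

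Let $y$ be an observation with positive weight in cluster 1, and put $m_k=|\boldsymbol s_k|^{-1}\sum_js_{k,j}\langle y,x_j\rangle_x$. The first order conditions for these minima give $m_1=0$ and $m_2\ge0$. By (1),
$$\rho(y,\boldsymbol s_k)=d^2(x,y)-2m_k+\rho(x,\boldsymbol s_k).$$
So $\rho(y,\boldsymbol s_2)\le\rho(y,\boldsymbol s_1)=d^2(x,y)$, and Lemma 4 forces $y=x$. The same holds for cluster 2, so the optimum is degenerate. ■

### 3.1 Constructing soft optima

Let $Y_+$ and $Y_-$ be lists of points of equal length, let $Y$ be their union, and let $\mathbb E$ denote averaging over a list. A function $\varphi:Y\to[0,1]$ defines a split with cost $c(\varphi)=V(\varphi)+V(1-\varphi)$. Put $\delta(\varphi)=\min_\pm\mathbb E|\varphi-1_{Y_\pm}|$.

**Lemma 6** *Suppose $\rho(x,Y_+)=\rho(x,Y_-)<0$. Take $K=2$, and let the data consist of $x$ and $N$ copies of $Y$. The following hold for large $N$.*

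*(a) If $\rho(y,Y_\pm)<\rho(y,Y_\mp)$ for all $y\in Y_\pm$, there is a non-degenerate strict local optimum in which $x$ is shared.*

*(b) If $c(\varphi)\ge c(1_{Y_+})+\gamma\,\delta(\varphi)$ for some $\gamma>0$ and all $\varphi$, the data have a gap.*

**Proof** Assign the copies of $Y_+$ and $Y_-$ to separate clusters, and divide $x$ in proportions $t$ and $1-t$. By (2) the cost is strictly convex in $t$ and symmetric about $1/2$. Let $\boldsymbol S^*$ be the assignment with $t=1/2$. It is non-degenerate, because $\rho\ge0$ for a cluster concentrated at a point.

(a) At $\boldsymbol S^*$, the derivative of the cost for moving a copy of $y\in Y_\pm$ to the other cluster tends to $\rho(y,Y_\mp)-\rho(y,Y_\pm)>0$ as $N\to\infty$. For large $N$ all these derivatives are therefore positive near $\boldsymbol S^*$. Together with strict convexity in $t$, this gives strict local optimality.

(b) In a hard partition, let $\varphi(y)$ be the fraction of the copies of $y$ placed with $x$. The cost is
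$$Nc(\varphi)+\frac{N|\varphi|}{N|\varphi|+1}\,\rho(x,\varphi),$$
where the second term is zero if $\varphi=0$. Uniformly in $N$, this term is bounded and is Lipschitz near $1_{Y_+}$ and $1_{Y_-}$. It is therefore at least its common value at these two points minus $\gamma'\delta(\varphi)$, with $\gamma'$ independent of $N$. For $N\gamma>\gamma'$ the best hard partitions are those above with $t\in\{0,1\}$, and $\boldsymbol S^*$ is strictly cheaper. ■

To verify the hypothesis of (b), define for a list $Z$ in Euclidean space, with mean $\bar z$,
$$G(Z)=\sup_\varphi\frac{|\mathbb E\,\varphi(z)(z-\bar z)|^2}{p(1-p)},\qquad \varphi:Z\to[0,1],\quad p=\mathbb E\varphi\in(0,1).$$
The quotient is the K-means cost saved per point by the split $\varphi$.

**Lemma 7** *Let $Y_\pm$ be indexed by the vectors $\{\pm a\}\times Z$. Suppose that for all pairs, including equal ones,*
$$d^2(y,y')=|y-y'|^2+C+e(y,y'),\qquad\max_y\mathbb E_{y'}|e(y,y')|\le\varepsilon,$$
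*where $C$ is constant. Then*
$$c(\varphi)-c(1_{Y_+})\ge|Y|\,\big(2a^2-2G(Z)-6\varepsilon\big)\,\delta(\varphi),$$
*provided $a^2\ge G(Z)$.*

**Proof** The cost is linear in $d^2$, and $C$ contributes the same amount to every split. Let $p_\pm$ be the means of $\varphi$ on $Y_\pm$, and let $p$ be their average. By symmetry assume $p_+\ge p_-$, so that $p_+-p_-=1-2\delta$.

For the Euclidean part, convexity of the squared norm gives
$$|\mathbb E\,\varphi(y)(y-\bar y)|^2\le\frac{a^2(p_+-p_-)^2}4+G\,\frac{p_+(1-p_+)+p_-(1-p_-)}2=Gp(1-p)+(a^2-G)\frac{(p_+-p_-)^2}4 .$$
Since $p_+-p_-\le2\min(p,1-p)\le4p(1-p)$, the saving per point is at most $G+(a^2-G)(1-2\delta)$. This also holds for $p\in\{0,1\}$, when nothing is saved. The split $1_{Y_+}$ saves $a^2$.

The term $e$ contributes $|Y|A(\varphi)/2$ to $V(\varphi)$, where $A(\varphi)=\mathbb E[\varphi(y)\varphi(y')e(y,y')]/p$ and $A(0)=0$. We have
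$$|A(\varphi)|\le\varepsilon,\qquad|p-\tfrac12|\le\delta,\qquad|pA(\varphi)-\tfrac12A(1_{Y_+})|\le2\varepsilon\delta .$$
Hence $\frac12|A(\varphi)-A(1_{Y_+})|\le3\varepsilon\delta$. The other cluster is treated in the same way. ■

Let $\mathcal X^m$ denote the Cartesian power, in which squared distances add. It describes observations with $m$ features in $\mathcal X$.

**Theorem 8** *For a metric space $\mathcal X$ the following are equivalent:*

*(a) inequality (3) holds;*

*(b) every $\mathcal X^m$ is locally exact;*

*(c) no data set in any $\mathcal X^m$ has a gap.*

**Proof** Since $\rho$ adds over coordinates, (a) implies (b) by Theorem 5, and (b) implies (c).

Suppose (a) fails. Approximating the weights by rationals gives a point $z_0$ and a list $z_1,\dots,z_L$ with $\alpha<\beta/2$, where
$$\alpha=\frac1L\sum_{l=1}^Ld^2(z_0,z_l),\qquad\beta=\frac1{L^2}\sum_{l,l'=1}^Ld^2(z_l,z_{l'}).$$
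Use one coordinate for each map $f:\{1,\dots,M\}\to\{1,\dots,L\}$. Define $w_0=(z_0)_f$ and $w_i=(z_{f(i)})_f$ for $1\le i\le M$. In units of $L^M$, we have $d^2(w_0,w_i)=\alpha$ and $d^2(w_i,w_j)=\beta$ for distinct $i,j\ge1$.

Let $Y_+$ consist of the $M$ points $(w_1,w_i,\dots,w_i)$ and $Y_-$ of the $M$ points $(w_2,w_i,\dots,w_i)$, with $w_i$ repeated $R$ times. Let $x=(w_0,\dots,w_0)$. Then
$$\rho(x,Y_\pm)=(R+1)\alpha-\tfrac12R\beta(1-1/M).$$
Lemma 7 applies with $C=\varepsilon=0$, $a^2=\beta/4$ and $Z=(\sqrt{R\beta/2}\,\boldsymbol e_i)_{i\le M}$. Here $G(Z)\le R\beta/(2M)$, because the variance of $\varphi$ is at most $p(1-p)$. Choose $R$ and then $M>2R$ so large that $\rho(x,Y_\pm)<0$. Lemma 6(b) gives a gap. ■

On a manifold, local optima detect negative curvature without taking powers.

**Theorem 9** *A complete Riemannian manifold is locally exact if and only if its sectional curvature is non-negative. If some plane at a point $o$ has negative curvature, every neighborhood of $o$ contains data with a soft strict local optimum for $K=2$.*

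**Proof** Sufficiency is Theorem 5. Suppose a tangent plane at $o$ has curvature $-\kappa<0$. Choose orthonormal coordinates in it, and identify its small vectors with their images under $\exp_o$. The standard expansion in normal coordinates is
$$d^2(v,w)=|v-w|^2+H(v,w),\qquad H(v,w)=\frac\kappa3|v\wedge w|^2+O\big((|v|+|w|)^5\big),\tag4$$
with $H$ smooth. By the first variation formula and the Gauss lemma, $H$ and its first derivatives vanish when both vectors lie on the first axis. Its second derivatives are $O(r^2)$ for vectors of length $O(r)$. Hence $H=O(r^2t^2)$ when two such vectors lie within distance $t$ of that axis.

Let $r\to0$ through rationals and put $t=r^{15/4}$. Let $Y_\pm$ have a fraction $r^3$ of its points at $(0,\pm r)$, with the rest divided equally between $(r,\pm t)$ and $(-r,\pm t)$. Its Euclidean mean is $(0,\pm\bar t)$ with $\bar t=t(1+o(1))$. By (1),
$$\rho(y,Y_\pm)=|y-(0,\pm\bar t)|^2+\mathbb EH(y,z)-\tfrac12\mathbb EH(z,z'),$$
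where $z,z'$ are independent and uniform on $Y_\pm$.

Since $r^8=o(t^2)$, the last term is $-\kappa r^7/3+o(t^2)$. If $|y_1|\le r$ and $|y_2|\le t$, the middle term is $\kappa r^5y_1^2/3+o(t^2)$. Both estimates hold for both signs, so for such $y$
$$\rho(y,Y_-)-\rho(y,Y_+)=4y_2\bar t+o(t^2).\tag5$$
For $y=(0,\pm r)$ the middle term is $\kappa r^4/3+O(r^5)$ for both lists. The difference is then $\pm4r\bar t+O(r^5)$, and $r^5=o(rt)$. Thus every point of $Y$ strictly prefers its own list.

By (5) and continuity, some $x=(0,y_2)$ with $|y_2|<t$ has $\rho(x,Y_+)=\rho(x,Y_-)$. The common value is $-\kappa r^7/3+O(t^2)<0$. Lemma 6(a) applies. ■

### 3.2 Global optima under negative curvature

A global optimum must also withstand pooling two clusters and splitting them afresh. We exploit this in two settings.

- **(A)** $\mathcal X$ is a complete $n$-dimensional Riemannian manifold with sectional curvature at least $-\kappa$, where $\kappa>0$. We put $\Lambda=n\kappa$.
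- **(B)** $\mathcal X$ is a simply connected symmetric space of non-positive curvature with Ricci curvature at least $-\Lambda$, where $\Lambda>0$. Its sectional curvature is then at least $-\kappa$ with $\kappa=\Lambda$.

The function $q(t)=(\sinh^2t-t^2)/t^4$ has a power series with non-negative coefficients, so it increases from $q(0)=1/3$. Write $q=q(\sqrt\kappa\Delta)$. With $\mathcal R$ the curvature tensor, define
$$P(v,w)=\frac{q\kappa}2|v|^2|w|^2\ \text{ in (A)},\qquad P(v,w)=-\frac q2\,\mathcal R(v,w,w,v)\ \text{ in (B)}.$$
In both cases $P$ is symmetric, and $P(\cdot,w)$ is a positive semi-definite quadratic form of trace at most $q\Lambda|w|^2/2$.

**Lemma 10** *In either setting, suppose clusters 1 and 2 of a non-degenerate global optimum share $x$. Draw observations $y,z$ independently, with probabilities proportional to $\boldsymbol s_1+\boldsymbol s_2$. Let $v,w\in T_x\mathcal X$ be the initial vectors of fixed minimizing geodesics from $x$ to $y,z$, so that $|v|=d(x,y)\le\Delta$. Put $\bar P=\mathbb EP(v,w)$. Then:*

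*(a) $\langle y,z\rangle_x\ge v\cdot w-P(v,w)$, and $\mathbb E\langle y,z\rangle_x\le0$.*

*(b) For every $\varphi$ with values in $[0,1]$, at least one of $\chi=\varphi$ and $\chi=1-\varphi$ satisfies*
$$|\mathbb E\chi(y)v|^2\le\mathbb E\chi(y)\chi(z)P(v,w).$$

*(c) $|\mathbb Ev|\le\bar P^{1/2}$, and $\mathbb E|u\cdot v|\le3\bar P^{1/2}|u|$ for every $u$. In particular $\bar P>0$.*

**Proof** In (B) the curvature tensor is parallel. With the positive semi-definite operator $A_u\xi=-\mathcal R(\xi,u)u$, the Jacobi equation therefore gives, for $|u|\le\Delta$,
$$|(d\exp_x)_u\xi|^2=\xi\cdot\frac{\sinh^2\sqrt{A_u}}{A_u}\,\xi\le|\xi|^2+q\,\xi\cdot A_u\xi .$$
Take $\xi=w-v$ and let $u$ run along the segment from $v$ to $w$. Then $u\wedge\xi=v\wedge w$, and bounding the length of the image of the segment gives
$$d^2(y,z)\le|v-w|^2-q\,\mathcal R(v,w,w,v).$$
In (A), Toponogov's theorem (Cheeger and Ebin, 1975) bounds $d(y,z)$ by the distance for the same two side lengths and angle in the plane of curvature $-\kappa$. The computation above, applied to that plane, gives $d^2(y,z)\le|v-w|^2+q\kappa|v|^2|w|^2$. This proves the first part of (a).

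By (1), among all ways of dividing $\boldsymbol s_1+\boldsymbol s_2$ into two clusters, the optimal one maximizes the sum of $|\boldsymbol s|\rho(x,\boldsymbol s)$ over the non-empty parts. By Lemma 4 this maximum is at most zero. So every division has a non-empty part with $\rho\le0$. This gives (b), and the trivial division gives the second part of (a).

Part (a) yields $|\mathbb Ev|^2\le\bar P$. For $\varphi=1_{\{u\cdot v>0\}}$, one of $\mathbb E\varphi v$ and $\mathbb E(1-\varphi)v$ has norm at most $\bar P^{1/2}$ by (b). The other then has norm at most $2\bar P^{1/2}$, which bounds $\mathbb E|u\cdot v|$ as claimed. If $\bar P=0$ then $v\equiv0$, and the optimum is degenerate. ■

**Theorem 11** *In settings (A) and (B), every data set with $\Lambda\Delta^2\le1/3$ is globally exact.*

**Proof** Suppose not, and use the notation of Lemma 10. We choose a random direction adapted to $P$. The device, a change of density followed by Gaussian averaging, comes from the little Grothendieck theorem (Pisier, 2012).

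Among functions $f\ge0$ with $\mathbb Ef=1$, choose one maximizing
$$F=\mathbb Eh(y),\qquad h(y)=\big(\mathbb E_zf(z)P(v,w)\big)^{1/2}.$$
Move $f$ slightly towards the density concentrated at one observation $z$. The square root has infinite slope at zero, so optimality forces $P(v,w)=0$ whenever $h(y)=0$. Omitting such $y$, the first order condition reads $\mathbb E_y[P(v,w)/h(y)]\le F$ for every $z$. By the symmetry of $P$,
$$\bar P\le\mathbb E\Big[\frac{P(v,w)}2\Big(\frac{h(z)}{h(y)}+\frac{h(y)}{h(z)}\Big)\Big]=\mathbb E_z\Big[h(z)\,\mathbb E_y\frac{P(v,w)}{h(y)}\Big]\le F^2 .$$

Let $u$ be a centered Gaussian vector whose covariance is the form $\mathbb E_zf(z)P(\cdot,w)$. Then $u\cdot v$ has standard deviation $h(y)$, and $\mathbb E_u|u|^2\le q\Lambda\Delta^2/2$. Averaging Lemma 10(c) over $u$ gives
$$\sqrt{2/\pi}\,F\le3\bar P^{1/2}\sqrt{q\Lambda\Delta^2/2}.$$
Hence $q\Lambda\Delta^2\ge4/(9\pi)>0.14$. But $\kappa\Delta^2\le1/3$ gives $q<0.35$, so $q\Lambda\Delta^2<0.12$. ■

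## 4. Simplex Hyperbolic Clustering

In high dimension the constant in setting (A) can be determined exactly, and hyperbolic space is extremal.

**Theorem 12** *Fix $c>0$ and let $n$ be sufficiently large in terms of $c$.*

*(a) If $c<24/\pi$, every data set with $n\kappa\Delta^2\le c$, on any complete $n$-dimensional Riemannian manifold with sectional curvature at least $-\kappa$, is globally exact.*

*(b) If $c>24/\pi$, the $n$-dimensional hyperbolic space of curvature $-\kappa$ contains a data set with $n\kappa\Delta^2\le c$ that has a gap for $K=2$.*

**Proof** Rescale so that $\kappa=1$.

We first prove (a). Suppose the data are not globally exact and apply Lemma 10. Put
$$\sigma^2=\mathbb E|v|^2>0,\qquad\theta=\sqrt{q/2},\qquad\tau=\theta\Delta,$$
so that $\bar P^{1/2}=\theta\sigma^2$. We bound $\mathbb E|v|$ from both sides.

The lower bound is an averaged form of Jung's theorem, which places a Euclidean set of diameter $\Delta$ in a ball of radius $\Delta/\sqrt2$. By Lemma 10(a), the excess
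$$\eta(y,z)=\langle y,z\rangle_x-v\cdot w+P(v,w)$$
satisfies $\eta\ge0$, $\mathbb E\eta\le\bar P$ and $|v-w|^2\le\Delta^2+2\eta$.

Let $m\in T_x\mathcal X$ minimize $T=\mathbb E(|v-m|^2-\Delta^2/2)_+$. Projecting onto the convex hull of the vectors $v$, we may assume $|m|\le\Delta$. The subgradient condition provides $\varphi$ with values in $[0,1]$ such that
$$\mathbb E\,\varphi(y)(v-m)=0,\qquad T=\mathbb E\,\varphi(y)\big(|v-m|^2-\Delta^2/2\big).$$
With $p=\mathbb E\varphi$ it follows that
$$2pT=\mathbb E\,\varphi(y)\varphi(z)\big(|v-w|^2-\Delta^2\big)\le2\bar P .$$
Also $T\le4\Delta^2p$, and therefore $T\le2\Delta\bar P^{1/2}=2\tau\sigma^2$. Now use
$$|v-m|\le\frac\Delta{\sqrt2}+\frac{(|v-m|^2-\Delta^2/2)_+}{\sqrt2\,\Delta}$$
together with $|v|\le\Delta$ and $|\mathbb Ev|\le\theta\sigma^2$. This gives
$$\sigma^2=\mathbb E\,v\cdot(v-m)+m\cdot\mathbb Ev\le\frac\Delta{\sqrt2}\mathbb E|v|+(\sqrt2+1)\tau\sigma^2,$$
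and hence
$$\mathbb E|v|\ge(\sqrt2-4\tau)\,\sigma^2/\Delta.\tag6$$

For the upper bound, choose a unit vector $e$ with $\mathbb Ev\in\mathbb Re$, and let $\Pi$ be the projection onto $e^\perp$. Let $u$ be standard Gaussian in $e^\perp$, and put $\psi=\operatorname{sign}(u\cdot v)$ with $\operatorname{sign}0=0$. Because $u\cdot\mathbb Ev=0$, both parts $\chi=(1\pm\psi)/2$ satisfy $|u\cdot\mathbb E\chi v|=\frac12\mathbb E|u\cdot v|$. Lemma 10(b) therefore gives
$$\mathbb E|u\cdot v|\le\theta|u|\,\big(\sigma^2+|W|\big),\qquad W=\mathbb E\,\psi|v|^2.\tag7$$

Let $\hat v=\Pi v/|\Pi v|$, or zero if $\Pi v=0$. The mean over $u$ of $\psi(y)\psi(z)$ is $\frac2\pi\arcsin(\hat v\cdot\hat w)$, which is at most $|\hat v\cdot\hat w|$ in absolute value. From $|w|^2=|\Pi w|^2+(e\cdot w)^2$ we get
$$|w|^2|\hat v\cdot\hat w|\le\Delta\big(|\hat v\cdot w|+|e\cdot w|\big).$$
By Lemma 10(c), it follows that $\mathbb E_uW^2\le6\tau\sigma^4$. The same lemma gives $\mathbb E|\Pi v|\ge\mathbb E|v|-3\tau\sigma^2/\Delta$.

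Average (7) over $u$. The left side becomes $\sqrt{2/\pi}\,\mathbb E|\Pi v|$. Using (6) on the left and Cauchy–Schwarz on the right,
$$\sqrt{2/\pi}\,(\sqrt2-7\tau)\le\tau\sqrt n\,\big(1+\sqrt{6\tau}\big).\tag8$$
If $n\Delta^2\le c$, then $q=1/3+O(1/n)$ and $\tau\sqrt n\le\sqrt{c/6}+o(1)$. Inequality (8) then requires $2/\sqrt\pi\le\sqrt{c/6}+o(1)$. This fails for large $n$ when $c<24/\pi$.

We next prove (b). Let $g_1,\dots,g_M$ be independent standard Gaussian vectors in $\mathbb R^{n-1}$, where $M=n^2$. We claim that with probability tending to one, uniformly in $i\ne j$,
$$|g_i|^2=n(1+o(1)),\quad g_i\cdot g_j=o(n),\quad|\bar g|^2=o(1),\quad G(g_1,\dots,g_M)\le2/\pi+o(1).\tag9$$
The first two statements follow from Gaussian tail bounds and a union bound. The third follows because $|\bar g|^2$ has mean $(n-1)/M$.

For the fourth, $\sqrt G$ is the supremum over unit vectors $u$ of $F(u\cdot g_1,\dots,u\cdot g_M)$, where
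$$F(\xi)=\sup_\varphi\frac{M^{-1}\sum_i(\varphi_i-p)\xi_i}{\sqrt{p(1-p)}}.$$
This $F$ is a seminorm with $F(\xi)\le|\xi|/\sqrt M$.

If $\zeta$ is standard normal and $\varphi\in[0,1]$ is a random variable with mean $p$, then
$$(\mathbb E\varphi\zeta)^2\le\tfrac2\pi\,p(1-p).$$
This is the classical bound for two-level quantization (Max, 1960). To check it, note that threshold functions are extremal, so we need $\frac2\pi\Phi(1-\Phi)-\Phi'^2\ge0$ for the normal distribution function $\Phi$. This even function vanishes at $0$ and $\infty$. Its derivative is $2\Phi'(t)[t\Phi'(t)-(2\Phi(t)-1)/\pi]$. The bracket vanishes at $0$ and has derivative $\Phi'(t)(1-2/\pi-t^2)$, so on $t>0$ it is first positive and then negative. The bound follows.

By coupling, $F(\xi)$ is at most $\sqrt{2/\pi}$ plus the 2-Wasserstein distance between the empirical law of $\xi$ and the standard normal law. For standard Gaussian $\xi$ this distance tends to zero in probability, so $F$ has median at most $\sqrt{2/\pi}+o(1)$. By Gaussian concentration, $F$ exceeds its median by $t$ with probability at most $e^{-Mt^2/2}$. For fixed $t\in(0,1)$, take a union bound over a $t$-net of the unit sphere with at most $(3/t)^n$ points. Passing from the net to the sphere costs a factor $(1-t)^{-1}$. Since $t$ is arbitrary, (9) follows.

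Fix a sample satisfying (9). Choose constants $\lambda$ and $b$ with $12/\pi<\lambda<c/2$ and $2/\pi<b<\lambda/6$, and set
$$r^2=\lambda/n,\qquad a^2=b\,r^2/n,\qquad Z=(rg_i/\sqrt n)_{i\le M}.$$
Let $Y_\pm$ be the image of $\{\pm a\}\times Z$ under the exponential map at a point $o$ of hyperbolic space. Any two of these points lie in a hyperbolic plane through $o$, so (4) holds uniformly in $n$.

By (9), $H=r^4/3+o(r^4)$ for pairs with different indices $i$, and $H=O(r^4)$ for the remaining fraction $1/M$ of each row. Thus Lemma 7 applies with $C=r^4/3$ and $\varepsilon=o(r^4)=o(r^2/n)$. Its coefficient is positive, since
$$a^2-G(Z)\ge(b-2/\pi-o(1))\,r^2/n .$$
Reflection in the first coordinate is an isometry that fixes $o$ and exchanges $Y_+$ and $Y_-$. Hence
$$\rho(o,Y_+)=\rho(o,Y_-)=a^2+|\bar z|^2-\frac{r^4}6+o(r^4)=\Big(b-\frac\lambda6+o(1)\Big)\frac{r^2}n<0 .$$
Lemma 6(b) gives a gap. Finally, (4) and (9) give $n\Delta^2=2\lambda+o(1)<c$. ■

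The constant has a simple interpretation. For isotropic data at radius $r$, the best split separates each cluster from the center by a squared distance $2r^2/(\pi n)$. Curvature lowers the virtual squared distance by $\kappa r^4/6$. The two effects balance at $n\kappa r^2=12/\pi$, and the squared diameter is about $2r^2$.

## 5. Simplex Covariance Clustering

Consider the positive definite $p\times p$ matrices with the affine invariant distance $\|\log(\boldsymbol A^{-1/2}\boldsymbol A'\boldsymbol A^{-1/2})\|_F$. This space has dimension of order $p^2$, so setting (A) guarantees exactness only for diameters of order $1/p$. Ricci curvature gives the correct order.

**Corollary 13** *Every set of positive definite $p\times p$ matrices with $\Delta^2\le4/(3p)$ is globally exact. As $p\to\infty$, there are sets with $\Delta^2\le(192/\pi+o(1))/p$ that have a gap. For every $p\ge2$, soft strict local optima occur at arbitrarily small diameter.*

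**Proof** The space is symmetric and non-positively curved. At the identity its tangent vectors are the symmetric matrices, and
$$\mathcal R(\boldsymbol U,\boldsymbol W,\boldsymbol W,\boldsymbol U)=-\tfrac14\|[\boldsymbol U,\boldsymbol W]\|_F^2$$
(Helgason, 1978). If $\boldsymbol U$ has eigenvalues $\lambda_i$, summing over an orthonormal basis gives Ricci curvature
$$-\tfrac14\sum_{i<j}(\lambda_i-\lambda_j)^2\ge-\tfrac p4\|\boldsymbol U\|_F^2 .$$
The first claim follows from Theorem 11 with $\Lambda=p/4$.

The matrices $\boldsymbol U=\boldsymbol e_1\boldsymbol u^\top+\boldsymbol u\boldsymbol e_1^\top$ with $\boldsymbol u\perp\boldsymbol e_1$ form a subspace closed under double commutators. It therefore exponentiates to a totally geodesic submanifold. On this subspace $\|\boldsymbol U\|_F^2=2|\boldsymbol u|^2$ and $\|[\boldsymbol U,\boldsymbol U']\|_F^2=2|\boldsymbol u\wedge\boldsymbol u'|^2$, so the submanifold is a hyperbolic space of dimension $p-1$ and curvature $-1/8$. Theorem 12(b) gives the second claim, and Theorem 9 gives the third. ■

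## 6. Discussion

The simplicial relaxation does not need a Euclidean embedding to have hard optima. Non-negative curvature suffices, so it can be used unmodified on spheres and in Wasserstein space. It does need some assumption, since a single negatively curved plane produces soft strict local optima. Global optima are more robust: in high dimension they first become soft at $n\kappa\Delta^2=24/\pi$.

Three limitations remain. The threshold is asymptotic, and in fixed dimension we prove only the sufficient conditions given by Theorem 11 and inequality (8). For covariance matrices we determine the order of the critical diameter but not its constant. Finally, the constructions share a single observation, so they establish that a gap exists without showing that it is large.

## References

J. Cheeger and D. G. Ebin. *Comparison Theorems in Riemannian Geometry*. North-Holland, 1975.

A. Feragen, F. Lauze, and S. Hauberg. Geodesic exponential kernels: When curvature and linearity conflict. In *CVPR*, 2015.

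B. Hammer and A. Hasenfuss. Topographic mapping of large dissimilarity data sets. *Neural Computation*, 22(9):2229–2284, 2010.

R. J. Hathaway and J. C. Bezdek. NERF c-means: Non-Euclidean relational fuzzy clustering. *Pattern Recognition*, 27(3):429–437, 1994.

S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.

T. Hofmann and J. M. Buhmann. Pairwise data clustering by deterministic annealing. *IEEE Trans. Pattern Anal. Mach. Intell.*, 19:1–14, 1997.

U. Lang and V. Schroeder. Kirszbraun's theorem and metric spaces of bounded curvature. *Geom. Funct. Anal.*, 7:535–560, 1997.

M. Li, M. R. Metel, and A. Takeda. Modified K-means algorithm with local optimality guarantees. In *ICML*, 2025. arXiv:2506.06990.

J. Max. Quantizing for minimum distortion. *IRE Trans. Inform. Theory*, 6(1):7–12, 1960.

M. Mørup and L. K. Hansen. An exact relaxation of the hard assignment problem in clustering. Manuscript, DTU Informatics, n.d.

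M. Nickel and D. Kiela. Poincaré embeddings for learning hierarchical representations. In *NeurIPS*, 2017.

X. Pennec, P. Fillard, and N. Ayache. A Riemannian framework for tensor computing. *Int. J. Comput. Vision*, 66:41–66, 2006.

G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49:237–323, 2012.

V. Roth, J. Laub, M. Kawanabe, and J. M. Buhmann. Optimal cluster preserving embedding of nonmetric proximity data. *IEEE Trans. Pattern Anal. Mach. Intell.*, 25(12):1540–1551, 2003.

H. Schmidt, P. Halmos, and B. Raphael. Transport clustering: Solving low-rank optimal transport via clustering. arXiv:2603.03578, 2026.

S. Z. Selim and M. A. Ismail. K-means-type algorithms: A generalized convergence theorem and characterization of local optimality. *IEEE Trans. Pattern Anal. Mach. Intell.*, 6(1):81–87, 1984.

K.-T. Sturm. Metric spaces of lower bounded curvature. *Expo. Math.*, 17:35–47, 1999.

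M. Telgarsky and A. Vattani. Hartigan's method: k-means clustering without Voronoi. In *AISTATS*, 2010.

Y. Zhuang, X. Chen, and Y. Yang. Wasserstein K-means for clustering probability distributions. In *NeurIPS*, 2022. arXiv:2209.06975.
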